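# Detection determines the classification boundary for high-dimensional data with independent blocks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study when one new observation can be assigned to one of two unknown populations, given $n$ training observations from each. The features form $b$ known blocks, independent within each population, and $\log b=o(n)$. Suppose that the two distributions of each block are at total variation distance bounded away from one. For an arbitrary class of such populations, we prove that classification with vanishing risk is possible if and only if some nonparametric two-sample test of level $e^{-nL}$, with $L\to\infty$, has power tending to one. The sample sizes in the two problems agree up to a factor $1+o(1)$. A step of the proof shows that a successful classifier needs to read only a vanishing random fraction of the blocks of the new observation. We then consider sparse models built from any dominated family of block distributions with squared Hellinger distances $O(n^{-1}\log b)$. Here classification with $b$ blocks is equivalent to ordinary detection with $b/n$ blocks, up to logarithmic factors in the number of blocks. Thus the rescaling formula known for normal means turns the detection boundary of any such model into its classification boundary. No claim of computational efficiency is made.

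**MSC2020 subject classifications:** Primary 62H30; secondary 62G10, 62C20.

**Keywords and phrases:** High-dimensional data, classification boundary, detection boundary, rare and weak features, concentration of measure.

**Contents**

1. Introduction
2. Model and problem
3. Classification when the class of populations is arbitrary
4. Classification when useful blocks are rare and weak
5. Examples
6. Concluding remarks
7. Proof of Lemmas

References

## 1. Introduction

When features far outnumber observations, the success of a trained classifier depends delicately on how many features are informative and how strong they are. For normal data this dependence is well understood. Suppose that there are $b$ features and $n=b^\theta$ training observations, and that a fraction $b^{-\beta}$ of the features have $z$-scores with mean $\sqrt{2r\log b}$. The minimax risk drops from $1/2$ to zero as $r$ crosses the curve

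$$\rho^*(\beta)=(1-\theta)\,\rho\left(\frac{\beta}{1-\theta}\right) \tag{1.1}$$

(see Ingster et al. [10], Jin [12], and Donoho and Jin [4]). The function $\rho$ comes from another problem: it is the boundary for detecting a sparse normal mixture, due to Ingster [9] and Donoho and Jin [3]. Fan et al. [6] obtained the same curve for sparse Gaussian graphical models, and Moryoussef and Kipnis [16] treat several classes.

Pavlenko et al. [17] use this link as a working principle. In a normal model with independent blocks of features, they prove that their classifiers succeed in regions where useful blocks can be selected. In the rest of the region above (1.1), they choose a threshold by means of statistics designed for detection, and they support this choice by heuristics and simulations.

This raises the question of whether detection really governs classification. To our knowledge, (1.1) has only been obtained by solving both problems in a specific model and comparing the answers. Detection boundaries are available for general sparse mixtures (see Cai and Wu [1]), but we know of no result that converts them into classification boundaries.

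In this paper, we keep the independence of blocks and drop normality. We assume that $\log b=o(n)$ and prove three results.

First, suppose that no single block nearly separates the populations. Then, for any class of populations, successful classification is equivalent to successful two-sample testing at a level $e^{-nL}$ with $L\to\infty$ (Theorem 3). Neither sparsity nor a parametric form is needed. Only $o(n)$ observations are lost in either direction, so sharp constants are preserved.

Second, under the same condition on single blocks, an accurate classifier can be replaced by one that reads a small random fraction of the blocks of the new observation (Theorem 2). The number of extra training observations required does not depend on $b$ or $n$.

Third, for sparse models with weak blocks from a dominated family, classification is equivalent to ordinary detection with about $b/n$ blocks (Theorem 4). Consequently (1.1) holds whatever the shape of $\rho$ (Corollary 1).

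Relations between tests and classifiers have been studied before. Testing by the held-out accuracy of a classifier is a standard idea; see Kim et al. [13], and Gerber et al. [7], who obtain optimal rates at small error probabilities for several nonparametric classes. Gerber and Polyanskiy [8] and Jia and Polyanskiy [11] classify a batch of new observations and find the order of the sample complexity for particular classes. It is shown in [8] that this problem is equivalent, up to constants, to two-sample testing when the batch is at least as large as the training sample. Our batch has size one, and the loss of a constant factor in $n$ would change (1.1). Reductions from distinguishing to predicting go back to Yao [23] and appear in learning theory (see Vadhan [21]), with polynomial losses. Small error probabilities for sparse mixture detection were studied by Ligo et al. [15].

Section 2 describes the model. Arbitrary classes are treated in Section 3 and sparse classes in Section 4. Section 5 gives two examples, including the model of [17], and Section 6 contains concluding remarks. Lemmas 1–5 are proved in Section 7.

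Throughout, $[\![n]\!]=\{1,\dots,n\}$, $\mathbb I(A)$ is the indicator of $A$, and $x_+=\max(x,0)$. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $\mathrm{KL}$ denotes the Kullback–Leibler divergence. Limits are taken as $b\to\infty$.

## 2. Model and problem

Let $P=P_1\otimes\cdots\otimes P_b$ and $Q=Q_1\otimes\cdots\otimes Q_b$ be distributions on a product of $b$ measurable spaces. The coordinates are called *blocks*. We observe independent vectors $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$, referred to as $n$ *pairs*. Their $k$th blocks are $X_{ik}$ and $Y_{ik}$. A new observation $Z$, independent of the pairs, has distribution $P$ or $Q$.

A *classifier* $\psi$ is a function of the pairs and $Z$ with values in $\{0,1\}$, the value 1 standing for $Q$. Its Bayes risk and maximum risk are

$$\mathcal R_B(\psi)=\tfrac12\mathbf E_{Z\sim P}\psi+\tfrac12\mathbf E_{Z\sim Q}(1-\psi),\qquad \mathcal R_M(\psi)=\max\{\mathbf E_{Z\sim P}\psi,\ \mathbf E_{Z\sim Q}(1-\psi)\},$$

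where the expectations include the training data. We have $\mathcal R_B\le\mathcal R_M\le2\mathcal R_B$, and $\mathcal R$ denotes either risk.

A *test* $\varphi$ is a function of the pairs with values in $\{0,1\}$. It has *level* $\alpha$ if $\mathbf E\varphi\le\alpha$ whenever $P=Q$. Here the common distribution may be any product distribution. Classifiers and tests may use auxiliary randomization.

A *swap* exchanges $X_{ik}$ and $Y_{ik}$ for all $(i,k)$ in some set. When $P=Q$, the law of the pairs is invariant under all swaps.

### 2.1. Asymptotic regime and overlap assumption

For each $b$, let $\mathcal C_b$ be a nonempty class of pairs $(P,Q)$ of product distributions. Classification is *successful* if $\sup_{\mathcal C_b}\mathcal R(\psi_b)\to0$. Tests are *consistent* if $\sup_{\mathcal C_b}\mathbf E(1-\varphi_b)\to0$. Detection is *successful* if there are consistent tests whose levels tend to zero.

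The sample size $n=n_b$ satisfies

$$\log b=o(n). \tag{2.1}$$

Where stated, we also assume that for a fixed $\kappa\in(0,1)$

$$P_k(A)+Q_k(A^c)\ge\kappa\quad\text{for all }k\in[\![b]\!]\text{ and all measurable }A. \tag{2.2}$$

Equivalently, the total variation distance between $P_k$ and $Q_k$ is at most $1-\kappa$. For normal populations with a common covariance matrix, this means that the Mahalanobis distances of the individual blocks are bounded.

### 2.2. Sparse classes

In Section 4 all blocks take values in the same space. Let $\mathcal F_1$ be a nonempty family of pairs of block distributions, called *useful*. Let $\mathcal F_0$ be a nonempty family of pairs of the form $(R,R)$, called *useless*. Both may depend on $b$. For each $b$, all distributions involved are assumed to be dominated by one $\sigma$-finite measure.

We denote by $\mathcal C(m,\varepsilon)$ the class of all $(P,Q)$ with $m$ blocks such that every $(P_k,Q_k)$ lies in $\mathcal F_0\cup\mathcal F_1$ and at least $\varepsilon m$ of them lie in $\mathcal F_1$.

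## 3. Classification when the class of populations is arbitrary

### 3.1. Classifiers constructed from tests

The first result bounds the classification error by roughly the $8n$-th root of the level of a test.

**Theorem 1.** *Let $\varphi$ be a test of level $\alpha\in(0,1)$ based on $n$ pairs, and let $d\in\mathbb N$. There is a classifier $\psi$ based on $n+2d$ pairs such that, for all product distributions $P$ and $Q$,*

$$\mathcal R_M(\psi)\le\mathbf E(1-\varphi)+\alpha^{1/(8(n+d))}+2b\exp\left(-\frac{d^2}{n+d}\right). \tag{3.1}$$

*Proof.* We hide each block of $Z$ at a random position in the training data and bet on the labels of these positions. The bets are supplied by the following lemma.

**Lemma 1.** *Let $A\subset\{-1,1\}^{N\times b}$ and $a=2^{-Nb}|A|$. There are nonnegative functions $W_I^A$ on $\{-1,1\}^{N\times b}$, indexed by $I=(I_1,\dots,I_b)\in[\![N]\!]^b$, with the following properties.*

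*(i) The average of $W_I^A(\zeta)$ over the $b$ signs $\zeta_{I_kk}$, $k\in[\![b]\!]$, is at most 1, whatever the other signs are.*

*(ii) For every $\zeta\in A$, one has $N^{-b}\sum_I1/W_I^A(\zeta)\le a^{1/(2N)}$.*

Put $N=2(n+d)$. Draw $\xi\in\{-1,1\}^{N\times b}$ and $I\in[\![N]\!]^b$ uniformly and independently. Call a sign array *balanced* if each column has at least $n$ signs of each kind, and hence at most $n+2d$. By Hoeffding's inequality, the probability that $\xi$ is not balanced is at most the last term of (3.1).

For the analysis, suppose that $N$ pairs are available, and fill an $N\times b$ array $V$ as follows.

- If $\xi_{ik}=-1$, then $V_{ik}$ is the next unused element of $X_{1k},X_{2k},\dots$.
- If $\xi_{ik}=1$ and $i\ne I_k$, then $V_{ik}$ is the next unused element of $Y_{1k},Y_{2k},\dots$.
- If $\xi_{ik}=1$ and $i=I_k$, then $V_{ik}=Z_k$.

When $\xi$ is balanced, only the first $n+2d$ pairs are needed.

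Every balanced $\zeta$ defines two samples of size $n$. Their $k$th blocks are the first $n$ entries of the $k$th column of $V$ with $\zeta_{ik}=-1$ and with $\zeta_{ik}=1$, respectively. Let $A=A(V)$ be the set of balanced $\zeta$ for which $\varphi$ rejects on these samples, and let $a(V)=2^{-Nb}|A|$. Any randomization of $\varphi$ is drawn once and regarded as part of $V$. With $t=\alpha^{-1/(4N)}$, define

$$\psi=\mathbb I\left\{\xi\text{ is balanced and }W_I^A(\xi)\ge t\right\}.$$

Let $Z\sim P$. The conditional law of $V$ given $(I,\xi)$ does not depend on the signs $\xi_{I_kk}$. These signs therefore remain uniform given $I$, $V$ and the other signs. By Lemma 1(i), $\mathbf EW_I^A(\xi)\le1$, and hence $\mathbf E\psi\le1/t$.

Let $Z\sim Q$. Now $I$ is independent of $(V,\xi)$, and the entries $V_{ik}$ are independent with laws $(P_k+Q_k)/2$. For any fixed balanced $\zeta$, the two samples are thus independent samples from one product distribution. Hence $\mathbf Ea(V)\le\alpha$. Markov's inequality, Lemma 1(ii) and Jensen's inequality give

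$$\mathbf P\left(\xi\in A,\ W_I^A(\xi)<t\right)\le t\,\mathbf Ea(V)^{1/(2N)}\le t\,\alpha^{1/(2N)}=1/t.$$

Given a balanced $\xi$, the samples defined by $\xi$ itself come from $P$ and $Q$. Therefore $\mathbf P(\xi\notin A)$ is at most the sum of the first and last terms of (3.1). Since $1/t$ is the middle term, the proof is complete. □

### 3.2. Classifiers that read few blocks

For the converse of Theorem 1, it is not enough to count the held-out observations that are classified correctly. However accurate the classifier is, each observation then supplies at most one bit of evidence. To obtain more, we split the classifier into many classifiers that read disjoint sets of blocks.

For $J\ge2$, let $\Omega=(\mathbb Z/J\mathbb Z)^b$, let $\mu$ be the uniform distribution on $\Omega$, and put $S(\omega)=\{k:\omega_k=0\}$. Under $\mu$, the set $S(\omega)$ contains each block independently with probability $1/J$. Write $\omega+j$ for the vector obtained by adding $j$ to every coordinate. The sets $S(\omega+j)$, $j\in[\![J]\!]$, are disjoint and cover $[\![b]\!]$.

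**Theorem 2.** *For all $J\ge2$ and $\eta,\kappa\in(0,1)$ there is an integer $K=K(J,\eta,\kappa)$ with the following property. Let $\psi$ be any classifier based on $n$ pairs with $b$ blocks. There are classifiers $\psi_\omega$, $\omega\in\Omega$, based on $n+K$ pairs, such that $\psi_\omega$ depends on $Z$ only through the blocks in $S(\omega)$ and*

$$\int\mathcal R_B(\psi_\omega)\,d\mu(\omega)\le K\,\mathcal R_B(\psi)+\eta \tag{3.2}$$

*for all product distributions $P$ and $Q$ satisfying (2.2).*

*Proof.* Condition on the first $n$ pairs and on the randomization of $\psi$. Then $\psi=\mathbb I(Z\in A)$ for a known set $A$. Put $\operatorname{err}(A)=P(A)+Q(A^c)$, so that $\mathbf E\operatorname{err}(A)=2\mathcal R_B(\psi)$.

We need two lemmas. The first says that if the blocks are divided into a bounded number of groups, then one group suffices for classification.

**Lemma 2.** *For all $L\in\mathbb N$ and $\delta>0$ there are an integer $K_1=K_1(L,\delta)\ge1$ and a procedure with the following property. Its input is a set $A$, a partition of $[\![b]\!]$ into at most $L$ groups, and $K_1$ fresh pairs. Its output is one of the groups and a set $\hat A$ depending only on the blocks in that group. For all product distributions $P$ and $Q$,*

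$$\mathbf E\operatorname{err}(\hat A)\le K_1\operatorname{err}(A)+\delta.$$

**Lemma 3.** *If $\mathcal B\subset\Omega$ and $\mu(\mathcal B)\ge\lambda>0$, then there is $T\subset\mathcal B$ with $1\le|T|\le2J$ such that the sets $S(\omega)$, $\omega\in T$, cover all but at most $2J\log_2(1/\lambda)$ elements of $[\![b]\!]$.*

Take $\lambda=\eta/2$, $L=\lceil2J(1+\log_2(1/\lambda))\rceil$ and $K_1=K_1(L,\kappa\eta)$. We assign sets $A_\omega$ to the points of $\Omega$ in rounds, each of which uses $K_1$ fresh pairs. A round is carried out as long as the set $\mathcal U$ of unassigned points has $\mu(\mathcal U)>2\lambda$.

At the start of a round, apply Lemma 3 repeatedly to extract disjoint *batches* $T$ from $\mathcal U$, until what is left has measure less than $\lambda$. This gives more than $\lambda|\Omega|/(2J)$ batches, all determined by the previous rounds. After overlaps are removed, each batch yields a partition of $[\![b]\!]$ into at most $L$ groups. Every group is either contained in some $S(\omega)$ with $\omega\in T$ or is a singleton.

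For each batch, run the procedure of Lemma 2 with this partition, the original set $A$, and the pairs of the round. There are two cases.

- If the output group lies in $S(\omega)$ for some $\omega\in T$, put $A_\omega=\hat A$ for one such $\omega$.
- Otherwise the output group is a singleton, and $\operatorname{err}(\hat A)\ge\kappa$ by (2.2). Put $A_\omega=\varnothing$ for one $\omega\in T$, so that $\operatorname{err}(A_\omega)=1$.

In both cases exactly one point of the batch is assigned, and $\operatorname{err}(A_\omega)\le\operatorname{err}(\hat A)/\kappa$. Given the previous rounds, the expected error of the assigned set is at most

$$\Delta=\kappa^{-1}K_1\operatorname{err}(A)+\eta.$$

The total number of batches in all rounds is at most $|\Omega|$, since each batch assigns a new point. Hence the expected sum of the errors of all assigned sets is at most $\Delta|\Omega|$.

Every round lowers $\mu(\mathcal U)$ by more than $\lambda/(2J)$, so there are at most $4J/\eta$ rounds. The points left at the end have measure at most $\eta$, and for them we put $A_\omega=\varnothing$. Thus

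$$\mathbf E\left[\int\operatorname{err}(A_\omega)\,d\mu(\omega)\ \Big|\ A\right]\le\kappa^{-1}K_1\operatorname{err}(A)+2\eta.$$

Taking expectations and dividing by 2 gives (3.2) for $\psi_\omega=\mathbb I(Z\in A_\omega)$, with $K=\lceil K_1\max(1/\kappa,4J/\eta)\rceil$. □

### 3.3. A criterion for successful classification

We can now prove the main result for arbitrary classes.

**Theorem 3.** *Let $\mathcal C_b$ be arbitrary classes of pairs of product distributions satisfying (2.2), and let $n$ satisfy (2.1). The following statements are equivalent.*

*(i) Successful classification over $\mathcal C_b$ is possible with $n(1+o(1))$ pairs.*

*(ii) There are tests based on $n(1+o(1))$ pairs that are consistent over $\mathcal C_b$ and have levels $\alpha_b$ with $n^{-1}\log(1/\alpha_b)\to\infty$.*

*The implication from (ii) to (i) does not require (2.2).*

*Proof.* Assume (ii), and apply Theorem 1 with

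$$d=\lceil(n^3\log b)^{1/4}\rceil. \tag{3.3}$$

By (2.1), $d=o(n)$ and $d^2/(n\log b)\to\infty$. All three terms of (3.1) tend to zero, which gives (i).

For the converse, we use a version of the held-out accuracy test.

**Lemma 4.** *Let $\psi_1,\dots,\psi_J$ be classifiers based on the same $n_0$ pairs. Suppose that they read disjoint sets of blocks of $Z$, chosen independently of the data. For $n_1\in\mathbb N$ and $\gamma\in(0,1)$, put*

$$\varphi=\mathbb I\left\{\frac1{n_1J}\sum_{i=n_0+1}^{n_0+n_1}\sum_{j=1}^J\big(\psi_j(Y_i)-\psi_j(X_i)\big)\ge\gamma\right\}.$$

*Then $\mathbf E\varphi\le\exp(-n_1J\gamma^2/2)$ under every swap-invariant law of the $n_0+n_1$ pairs. Under any $(P,Q)$,*

$$\mathbf E(1-\varphi)\le\frac{2}{(1-\gamma)J}\sum_{j=1}^J\mathcal R_B(\psi_j).$$

Assume (i), and let $\delta_b=\sup_{\mathcal C_b}\mathcal R_B(\psi_b)\to0$. Let $J=J_b\to\infty$ so slowly that $K_b=K(J,1/J,\kappa)$ satisfies $K_b\delta_b\to0$ and $K_b=o(n)$. Apply Theorem 2 with $\eta=1/J$, and draw $\omega$ from $\mu$.

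The classifiers $\psi_{\omega+j}$, $j\in[\![J]\!]$, read disjoint sets of blocks. Since every $\omega+j$ has law $\mu$, each of them has Bayes risk at most $K_b\delta_b+1/J$. Apply Lemma 4 with $\gamma=1/2$ and $n_1=\lceil n/\sqrt J\rceil$. The resulting test uses $n(1+o(1))$ pairs and has level $\exp(-n\sqrt J/8)$. Its type II error is at most $4(K_b\delta_b+1/J)$, which tends to zero. □

**Remark 1.** Assumption (2.2) cannot be omitted. Suppose that $P$ and $Q$ are known, differ in one block only, and have disjoint supports in that block. Classification is then free of error. However, $R=(P+Q)/2$ is a product distribution and $P^{\otimes n}\otimes Q^{\otimes n}\le4^nR^{\otimes2n}$. A test of level $\alpha$ therefore has power at most $4^n\alpha$, and (ii) fails.

**Remark 2.** The bounds in Theorems 1 and 2 and in Lemma 4 hold for each $(P,Q)$ and are affine in the risks. Hence Theorem 3 remains true when suprema over $\mathcal C_b$ are replaced by averages over any prior. Also, the classifier in Theorem 1 does not depend on $\mathcal C_b$, so an adaptive test yields an adaptive classifier.

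## 4. Classification when useful blocks are rare and weak

### 4.1. Reduction to detection with fewer blocks

For the classes of Section 2.2, the very small level in Theorem 3 can be traded for a smaller number of blocks.

**Theorem 4.** *Consider the dominated families of Section 2.2. Let $n$ satisfy (2.1), let $\varepsilon=\varepsilon_b\in(0,1/2]$, and let $m=m_b\in\mathbb N$.*

*(a) Let $m=o(b/n)$ and $\varepsilon m\to\infty$. Suppose that there are tests of level $1/4$, based on $n$ pairs, that are consistent over $\mathcal C(m,\varepsilon/2)$. Then successful classification over $\mathcal C(b,\varepsilon)$ is possible with $n(1+o(1))$ pairs.*

*(b) Let $\varepsilon b\to\infty$. Let $nH^2\le\Lambda$ on $\mathcal F_1$, where $\Lambda=\Lambda_b\ge\log b$, and let $mn/(b\Lambda)\to\infty$. Suppose that there are classifiers based on $n$ pairs whose Bayes risk over $\mathcal C(b,\varepsilon)$ is at most $1/2-\gamma$, for a fixed $\gamma>0$. Then successful detection over $\mathcal C(m,2\varepsilon)$ is possible with $n(1+o(1))$ pairs.*

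*Proof.* (a) Permute the blocks at random and form $G=\lfloor b/m\rfloor$ disjoint groups of size $m$. Apply the given test to each group, with independent randomizations, and reject if at least half of the groups reject. When $P=Q$, the decisions are independent given the permutation. By Hoeffding's inequality the combined test has level $e^{-G/8}$, and $G/n\to\infty$.

Now let $(P,Q)\in\mathcal C(b,\varepsilon)$. The number of useful blocks in a group is hypergeometric, with mean at least $\varepsilon m$ and variance at most its mean. The group thus belongs to $\mathcal C(m,\varepsilon/2)$ with probability at least $1-4/(\varepsilon m)$. Hence the expected fraction of groups that do not reject tends to zero uniformly. By Markov's inequality the combined test is consistent, and Theorem 3 completes the proof of (a).

(b) Choose integers $n_1=o(n)$ such that $n_1\to\infty$ and $mn_1/(b\Lambda)\to\infty$, and put $n'=n+n_1$. Let $U_k=(X_{ik},Y_{ik})_{i\le n'}$ denote the data in block $k$. Let $\mathcal P$ be the convex set of finitely supported priors $\pi$ on $\mathcal F_0\cup\mathcal F_1$ with $\pi(\mathcal F_1)\ge2\varepsilon$. Let $M_\pi$ be the law of $U_k$ when $(P_k,Q_k)$ is drawn from $\pi$. A bar over a measure or a function denotes its average over the $2^{n'}$ swaps in one block.

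**Lemma 5.** *Let $n'\le2n$ and $\Lambda\ge1$.*

*(i) For an absolute constant $C$ and all $\pi\in\mathcal P$,*

$$\mathrm{KL}(M_\pi,\bar M_\pi)\le C\Lambda H^2(M_\pi,\bar M_\pi)+e^{-2\Lambda}.$$

*(ii) Suppose that $H^2(M_\pi,\bar M_\pi)\ge\delta$ for all $\pi\in\mathcal P$. Then there is a function $g\ge1/2$ with $\bar g\le1$ everywhere such that $\int g^{-1/2}dM_\pi\le1-\delta/4$ for all $\pi\in\mathcal P$.*

Apply Lemma 4, with $J=1$ and threshold $\gamma$, to the given classifier. The resulting test has power at least $1-(1-2\gamma)/(1-\gamma)\ge\gamma$ on $\mathcal C(b,\varepsilon)$.

If $b$ blocks are drawn independently from $\pi\in\mathcal P$, they form a member of $\mathcal C(b,\varepsilon)$ with probability at least $1-2/(\varepsilon b)$. For large $b$, the test therefore rejects with probability at least $\gamma/2$ under $M_\pi^{\otimes b}$. Under the swap-invariant law $\bar M_\pi^{\otimes b}$, it rejects with probability at most $\exp(-n_1\gamma^2/2)$. The data processing inequality gives

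$$b\,\mathrm{KL}(M_\pi,\bar M_\pi)\ge n_1\gamma^3/4-\log2.$$

Since $be^{-2\Lambda}\le1$, Lemma 5(i) shows that for large $b$ and all $\pi\in\mathcal P$

$$H^2(M_\pi,\bar M_\pi)\ge\delta:=\frac{n_1\gamma^3}{8Cb\Lambda}.$$

By the choice of $n_1$, we have $m\delta\to\infty$.

Take $g$ from Lemma 5(ii). In the problem with $m$ blocks, reject when $\prod_{k\le m}g(U_k)\ge e^{m\delta/4}$. If $P=Q$, the factors are independent and $\mathbf Eg(U_k)=\mathbf E\bar g(U_k)\le1$. The test thus has level $e^{-m\delta/4}$.

If $(P,Q)\in\mathcal C(m,2\varepsilon)$, the empirical distribution $\pi$ of the pairs $(P_k,Q_k)$ belongs to $\mathcal P$. By Markov's inequality and the inequality between geometric and arithmetic means, the type II error is at most

$$e^{m\delta/8}\prod_{k=1}^m\mathbf Eg(U_k)^{-1/2}\le e^{m\delta/8}\left(\int g^{-1/2}dM_\pi\right)^m\le e^{-m\delta/8}.$$

Both errors tend to zero. □

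### 4.2. The classification boundary

Fix $\mathcal F_0$, and let $\mathcal F_1=\mathcal F_1(t)$ be indexed by a *signal strength* $t>0$. Assume that, for a constant $C_0$,

$$H^2\le C_0t\quad\text{on }\mathcal F_1(t). \tag{4.1}$$

Consider all sequences of detection problems over $\mathcal C(m,\varepsilon)$ in which $m\to\infty$, the ratio $\log n/\log m$ has a finite positive limit, and

$$\varepsilon=m^{-\beta+o(1)},\qquad nt\sim r\log m,$$

with $0<\beta<1$ and $r>0$. We say that the model has *detection boundary* $\rho$ if, along every such sequence, successful detection is possible when $r>\rho(\beta)$ and is not possible when $r<\rho(\beta)$.

If all first components in $\mathcal F_0$ and $\mathcal F_1(t)$ equal one known noise distribution $P_0$, we allow a second reading of this definition. In it, detection means the classical problem of testing $Q=P_0^{\otimes m}$ from $Y_1,\dots,Y_n$ alone.

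**Corollary 1.** *Suppose that a dominated model satisfies (4.1) and has detection boundary $\rho$, in either sense. Let $0<\theta<1$, $0<\beta<1-\theta$ and $r>0$, and let*

$$n=b^{\theta+o(1)},\qquad\varepsilon=b^{-\beta+o(1)},\qquad nt\sim r\log b.$$

*Then, with $\rho^*$ given by (1.1) and with the infimum over all classifiers based on $n$ pairs,*

$$\lim_{b\to\infty}\inf_\psi\sup_{\mathcal C(b,\varepsilon)}\mathcal R(\psi)=\begin{cases}0,&r>\rho^*(\beta),\\1/2,&r<\rho^*(\beta).\end{cases}$$

*Proof.* If $m=b^{1-\theta+o(1)}$, the problem with $m$ blocks has parameters $\beta'=\beta/(1-\theta)$ and $r'=r/(1-\theta)$. The differences $r-\rho^*(\beta)$ and $r'-\rho(\beta')$ have the same sign.

Let $r>\rho^*(\beta)$, and fix $\tau>0$ with $(1-\tau)r>\rho^*(\beta)$. Apply Theorem 4(a) with $m=\lfloor b/(n\log b)\rfloor$ and sample size $\lfloor(1-\tau)n\rfloor$. The resulting classifier succeeds, and for large $b$ it uses at most $n$ pairs.

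Let $r<\rho^*(\beta)$, and suppose that the minimax Bayes risk stays below some $1/2-\gamma$ along a subsequence. Apply Theorem 4(b) with $\Lambda=O(\log b)$ and $m=\lceil b\log^2b/n\rceil$. It gives successful detection with $r'<\rho(\beta')$, a contradiction. A fair coin attains risk $1/2$.

It remains to consider the second reading. If $\varphi$ is a successful one-sample test, then

$$\varphi(Y_1,\dots,Y_n)\big(1-\varphi(X_1,\dots,X_n)\big), \tag{4.2}$$

with independent randomizations, is a consistent two-sample test. When $P=Q$ its expectation has the form $p(1-p)\le1/4$, which is all that Theorem 4(a) requires. Conversely, a successful two-sample test becomes a successful one-sample test when the $X_i$ are simulated from $P_0^{\otimes m}$. Both arguments above therefore apply. □

## 5. Examples

### 5.1. An irregular location model

Let $P_0$ be the standard exponential distribution, and let a useful block be shifted by $t$ in the second population. Then $H^2=2(1-e^{-t/2})\le t$. The detection problem is elementary.

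The event $\min_iY_{ik}\ge t$ is certain for a useful block and has probability $e^{-nt}=m^{-r+o(1)}$ for a useless one. Counting these events gives successful detection when $1-\beta>(1-r)/2$. For the converse, make each block useful with probability $2\varepsilon$, independently. This prior gives probability $1-o(1)$ to $\mathcal C(m,\varepsilon)$. The chi-square divergence of the mixture from the null is $(1+4\varepsilon^2(e^{nt}-1))^m-1$, which tends to zero when $r<2\beta-1$.

Thus $\rho(\beta)=(2\beta-1)_+$. By Corollary 1, the classification boundary is

$$\rho^*(\beta)=(2\beta+\theta-1)_+,\qquad0<\beta<1-\theta.$$

### 5.2. Normal blocks with unknown covariance matrix

In the model of [17], $P=N(\mathbf 0,\boldsymbol\Sigma)$ and $Q=N(\boldsymbol\mu,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is block-diagonal with blocks of fixed size $p_0$. Further, $n\sim b^\theta$ and $(1-\theta)/2<\beta<1-\theta$. There are $\lfloor b^{1-\beta}\rfloor$ blocks with squared Mahalanobis distance at least $2rn^{-1}\log b$, and the other blocks have mean zero. The relevant function is

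$$\rho(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}$$

For unknown $\boldsymbol\Sigma$, successful classification is proved in [17] when $r>\beta+\theta/2$. We show that the weighted Kolmogorov–Smirnov statistics used there yield a successful classifier for all $r>\rho^*(\beta)$. The power calculation follows [3].

Take $m=\lfloor b/(n\log b)\rfloor$ blocks and $n_0=n-2d$ observations, with $d$ from (3.3). Let $u_{(1)}\le\dots\le u_{(m)}$ be the ordered $P$-values of the one-sample Hotelling statistics of the blocks. Put

$$\varphi=\mathbb I\left\{\max_{k\le m/5}\frac{\sqrt m\,(k/m-u_{(k)})}{q(k/m)}\ge\log m\right\}.$$

Here $q$ is any weight with $c\sqrt u\le q(u)\le\sqrt u\log m$ on $[1/m,1/5]$ for some constant $c>0$. For large $m$, this includes the three weights in formula (3.25) of [17].

On a sample from $P$ the $P$-values are independent and uniform. Rejection requires $mu_{(k)}\le k-c\sqrt k\log m$ for some $k$. By the Chernoff bound this has probability at most $m\exp(-c^2\log^2m/2)$, which tends to zero.

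Now consider a sample from $Q$ with at least $m^{1-\beta'-o(1)}$ useful blocks, where $\beta'$ and $r'$ are as in the proof of Corollary 1. Put $x=\min(4r',1)$. The inequality $r'>\rho(\beta')$ implies

$$v:=1-\beta'-(\sqrt x-\sqrt{r'})_+^2>(1-x)/2.$$

Up to a deterministic factor, a Hotelling statistic is a noncentral $\chi^2_{p_0}$ variable divided by an independent $\chi^2_{n_0-p_0}/(n_0-p_0)$ variable. The denominator is within $n^{-1/4}$ of 1, except with probability smaller than any power of $1/m$. By normal tail estimates, a useful block has a $P$-value below $m^{-x}$ with probability at least $m^{-(\sqrt x-\sqrt{r'})_+^2-o(1)}$.

The number of $P$-values below $m^{-x}$ therefore has mean at least $m^{1-x}+m^{v-o(1)}$, and its variance is at most its mean. Fix $v'\in((1-x)/2,v)$ and put $k=\lceil m^{1-x}+m^{v'}\rceil=o(m)$. By Chebyshev's inequality, $u_{(k)}\le m^{-x}$ with probability tending to one, uniformly. On this event the statistic is at least $m^{v'}/(\sqrt k\log m)$, which exceeds $\log m$ for large $m$.

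Thus (4.2) is a consistent test of level $1/4$. The construction in Theorem 4(a) gives a successful classifier based on $n$ pairs that does not depend on $\boldsymbol\Sigma$, $\beta$ or $r$.

## 6. Concluding remarks

This work was motivated by the use of detection statistics for classification in [17]. Under (2.1) and (2.2), a new observation can be classified exactly when the training data can supply an unbounded amount of evidence per observation against equality of the populations. In sparse models with weak blocks, this amounts, up to logarithmic factors, to finding evidence in each of $n$ disjoint groups of $b/n$ blocks. The factor $1-\theta$ in (1.1) is the limit of $\log(b/n)/\log b$.

The results have limitations. The partition into independent blocks is assumed known, and the two training samples have equal sizes. The constructions in Theorems 1 and 2 range over exponentially large sets, so they establish what is statistically possible and are not practical algorithms. The classifier in Section 5.2 is not the threshold classifier of [17], about which we make no claim. It would be interesting to know when a test computable in polynomial time yields such a classifier with only $o(n)$ additional observations.

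## 7. Proof of Lemmas

**Proof of Lemma 1.** We start from the standard sequential factorization of the uniform distribution on $A$, read as a betting strategy (see Chapter 9 of [2], and [18]). Order the $Nb$ cells. Let $a_c(\zeta)$ be the proportion of points of $A$ among all arrays that agree with $\zeta$ in the first $c$ cells. Then $a_0=a$, $a_{Nb}=\mathbb I(\zeta\in A)$, and

$$a_c=a_{c-1}(1+w_c),\qquad w_c=\zeta_cv_c,$$

where $v_c\in[-1,1]$ depends only on the first $c-1$ cells. We take $v_c=0$ if $a_{c-1}=0$. Define

$$h(w)=\left(1-\tfrac12\log(1+w)\right)^{-1},\qquad h(-1)=0,\qquad W_I^A=\prod_{k=1}^bh(w_{I_kk}).$$

We claim that

$$h(w)+h(-w)\le2,\qquad|w|\le1. \tag{7.1}$$

By symmetry and continuity it suffices to take $0\le w<1$. Put $x=\log(1+w)$ and $y=-\log(1-w)$. Then (7.1) reads $x/(2-x)\le y/(2+y)$, which is equivalent to $f(w):=y-x-xy\ge0$. We have $f(0)=0$ and

$$(1-w^2)f'(w)=2w-(1+w)x-(1-w)y.$$

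The right side vanishes at zero and has derivative $y-x\ge0$. This proves (7.1).

To obtain (i), average over the selected cells from the last to the first. At each step, only one remaining factor depends on the current sign, and its average is at most 1 by (7.1).

For (ii), note that $\prod_c(1+w_c)=1/a$ when $\zeta\in A$. Therefore

$$N^{-b}\sum_I\frac1{W_I^A}=\prod_{k=1}^b\left(1-\frac1{2N}\sum_{i=1}^N\log(1+w_{ik})\right)\le\exp\left(-\frac1{2N}\sum_c\log(1+w_c)\right)=a^{1/(2N)}.$$

Here we used that each factor is positive and that $1-z\le e^{-z}$. □

**Proof of Lemma 2.** First consider two groups $S$ and $T$. Write a point as $(u,v)$, so that $P=P_S\otimes P_T$ and $Q=Q_S\otimes Q_T$. From $\ell$ fresh pairs form the sets

$$A_S=\{u:(u,X_{i,T})\in A\text{ for some }i\le\ell\},\qquad A_T=\{v:(Y_{i,S},v)\in A\text{ for all }i\le\ell\}.$$

By the union bound,

$$\mathbf EP_S(A_S)\le\ell P(A),\qquad\mathbf EQ_T(A_T^c)\le\ell Q(A^c).$$

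With $p(u)=P_T\{v:(u,v)\in A\}$, we also have

$$\mathbf EQ_S(A_S^c)=\int(1-p)^\ell\,dQ_S,\qquad\mathbf EP_T(A_T)\le\mathbf E\min_{i\le\ell}p(Y_{i,S}). \tag{7.2}$$

Put $\gamma=\ell^{-1/2}$, so that $e^{-\ell\gamma}\le\gamma$. If $Q_S(p\le\gamma)\le\gamma$, the first quantity in (7.2) is at most $\gamma+e^{-\ell\gamma}$. Otherwise the second one is at most $\gamma+e^{-\ell\gamma}$. Thus one of $A_S$ and $A_T$ has expected error at most $\ell\operatorname{err}(A)+2\gamma$.

Estimate the two errors from $\ell$ further pairs, and let $A'$ be the set with the smaller estimate. Each estimate is unbiased and has standard deviation at most $\gamma$. Hence

$$\mathbf E\operatorname{err}(A')\le\ell\operatorname{err}(A)+4\ell^{-1/2}. \tag{7.3}$$

We now use induction on $L$. For a partition with one group, output $A$ itself. Otherwise put $K'=K_1(L-1,\delta/2)$, and choose $\ell$ with $4K'\ell^{-1/2}\le\delta/2$. Apply the step above with $S$ the first group and $T$ the union of the others. If $A_S$ is chosen, output it. If $A_T$ is chosen, apply the procedure for $L-1$ groups to $A_T$, using fresh pairs.

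In both cases, the conditional expected error of the output is at most $K'\operatorname{err}(A')+\delta/2$. By (7.3), its expected error is at most $K'\ell\operatorname{err}(A)+\delta$. We may take $K_1(L,\delta)=\max(K'\ell,K'+2\ell)$. □

**Proof of Lemma 3.** We use the following inequality. Its use for covering a random set by members of a given family is familiar from the concentration of subadditive functions (see Schechtman [19]).

**Fact 1** (Talagrand [20], Theorem 3.1.1 with $q=2$). *Let $\mu$ be a product probability measure on a finite product space, and let $\mu(\mathcal B)>0$. Put*

$$D(\omega)=\min_{\omega',\omega''\in\mathcal B}\#\{k:\omega_k\notin\{\omega_k',\omega_k''\}\}.$$

*Then $\int2^D\,d\mu\le\mu(\mathcal B)^{-2}$.*

By Jensen's inequality, $\int D\,d\mu\le2\log_2(1/\lambda)$. Since $\mu$ is invariant under shifts, some $\omega$ satisfies

$$\sum_{j=1}^JD(\omega+j)\le2J\log_2(1/\lambda).$$

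For each $j$, choose two points of $\mathcal B$ attaining $D(\omega+j)$, and let $T$ consist of all the points chosen.

Every $k$ belongs to $S(\omega+j)$ for some $j$. If one of the two points chosen for this $j$ agrees with $\omega+j$ at $k$, then its $k$th coordinate is zero and $k$ is covered. Otherwise $k$ is counted in $D(\omega+j)$. The number of uncovered elements is therefore at most the sum above. □

**Proof of Lemma 4.** Put $D_{ij}=\psi_j(Y_i)-\psi_j(X_i)\in[-1,1]$, and let $\bar D$ be the mean of these terms. Fix the auxiliary randomization. In the $i$th pair, swapping the blocks read by $\psi_j$ changes the sign of $D_{ij}$ and leaves all other terms unchanged. Under a swap-invariant law, we may thus multiply the $D_{ij}$ by independent uniform signs without changing their joint law. Hoeffding's inequality for these signs gives the first claim.

Under $(P,Q)$ we have $\mathbf E(1-D_{ij})=2\mathcal R_B(\psi_j)$. The second claim is Markov's inequality for the nonnegative variable $1-\bar D$. □

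**Proof of Lemma 5.** Let $\ell_\pi=dM_\pi/d\bar M_\pi$. We choose a version with $\bar\ell_\pi=1$ everywhere, by setting $\ell_\pi=1$ on a swap-invariant $\bar M_\pi$-null set.

(i) We use a truncation argument of the kind found in Wong and Shen [22]. Consider a pair in $\mathcal F_0\cup\mathcal F_1$ with densities $p$ and $q$, and put $f_1=p\otimes q$ and $f_2=q\otimes p$. By symmetry,

$$\int\frac{2f_1^2}{f_1+f_2}=1+\frac12\int\frac{(f_1-f_2)^2}{f_1+f_2}\le1+H^2(f_1,f_2)\le1+2H^2(p,q)\le1+\frac{2\Lambda}{n}.$$

The average of $f_1^{\otimes n'}$ over swaps is $((f_1+f_2)/2)^{\otimes n'}$. The joint convexity of $(x,y)\mapsto x^2/y$ therefore gives

$$\int\ell_\pi^2\,d\bar M_\pi\le(1+2\Lambda/n)^{n'}\le e^{4\Lambda}.$$

Let $\phi(x)=x\log x-x+1$. The ratio of $\phi(x)$ to $(1+(\log x)_+)(\sqrt x-1)^2$ has finite limits at $0$, $1$ and $\infty$, and so it is bounded. Hence $\phi(x)\le C\Lambda(\sqrt x-1)^2$ for $x\le e^{12\Lambda}$. For larger $x$, we have $\phi(x)\le x^{3/2}\le e^{-6\Lambda}x^2$. Integrating $\phi(\ell_\pi)$ with respect to $\bar M_\pi$ proves (i).

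(ii) The argument follows the classical construction of tests between convex sets of distributions (see Chapter 16 of Le Cam [14]).

**Fact 2** (Fan [5]). *Let $\mathcal G$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal P$ be a convex set. If a real function $F(g,\pi)$ is convex and lower semicontinuous in $g$ and concave in $\pi$, then $\min_g\sup_\pi F=\sup_\pi\min_gF$.*

Let $\nu$ be the $2n'$-fold power of a probability measure that dominates all block distributions. It is swap-invariant. Put

$$\mathcal G=\{g\in L^2(\nu):g\ge1/2,\ \bar g\le1\},\qquad F(g,\pi)=\int g^{-1/2}\,dM_\pi.$$

The set $\mathcal G$ is convex and closed, and its elements are bounded by $2^{n'}$. It is therefore weakly compact. The function $F$ is affine in $\pi$. It is convex and norm-continuous in $g$, and hence weakly lower semicontinuous.

For a given $\pi$, the function $g_\pi=(1+\ell_\pi)/2$ belongs to $\mathcal G$. By the convexity of $x^{-1/2}$,

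$$F(g_\pi,\pi)\le\frac12+\frac12\int\ell_\pi^{-1/2}dM_\pi=1-\frac14H^2(M_\pi,\bar M_\pi)\le1-\frac\delta4.$$

Fact 2 now gives one $g\in\mathcal G$ with $F(g,\pi)\le1-\delta/4$ for all $\pi\in\mathcal P$. Setting $g=1$ on a swap-invariant $\nu$-null set makes both constraints hold everywhere. □
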